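\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hm}{\textnormal{(H$_m$)}}

\begin{document}

\title[On autoregressive cascades of unknown depth]
{On autoregressive cascades of unknown depth: when least squares needs no order selection}
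\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study unpenalized least squares over the non-explosive autoregressions of all orders whose characteristic roots have their frequencies in a given set $\Theta$. The data form a causal linear process with independent sub-Gaussian innovations of equal variance, with a small ball condition on the first observation. If $\cos(m\theta)$ keeps a constant sign on $\Theta$ for some integer $m\geq1$, the in-sample prediction error is at most a constant times the sum of the approximation error and the risk of the best order. There is no logarithmic factor, and unit roots of any multiplicity are allowed. For every other set $\Theta$, least squares interpolates the data.
\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}

From the work of Yule \cite{Yule} onwards, fitting an autoregressive process has begun with the choice of its order, and many papers explain how to make this choice with a penalty. The asymptotic efficiency of Akaike's criterion is established in \cite{Shibata}, \cite{IngWei}, and in \cite{IngSinYu} for integrated processes, while consistent order determination for general roots is treated in \cite{Nielsen}. Non-asymptotic bounds for growing orders may be found in \cite{BCV}, \cite{GZ}, under stationarity and mixing or stability conditions. When unit roots are allowed, the results of \cite{ChanWei}, \cite{LaiWei}, \cite{Simchowitz} concern a given order, and they are either asymptotic or affected by logarithmic factors.

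Our starting point is another way of producing high orders. Bercu, Pro\"ia and Savy \cite{BPS} investigated an Ornstein-Uhlenbeck process whose noise is a second Ornstein-Uhlenbeck process, and tested for the presence of this second layer with a Durbin-Watson statistic \cite{DW}. The discrete-time model is studied in \cite{BP}, longer residual autoregressions in \cite{Proia}, and a fixed number of iterations of the Ornstein-Uhlenbeck operator in \cite{ACC}. We shall work in discrete time, with the cascade
\begin{equation}
\label{CASCADE}
X^{(j)}_t=\mu_jX^{(j)}_{t-1}+X^{(j+1)}_t \quad (1\leq j\leq p), \qquad X_t^{(p+1)}=\eps_t,
\end{equation}
of which only $X^{(1)}$ is observed. Complex coefficients occur in conjugate pairs. Two facts motivate our study. First, once a second layer has been detected, nothing guarantees that its own noise is white, so the depth $p$ is really unknown. Second, layers with real coefficients cannot cancel one another, since each of them increases $\sum\mu_j^2$. It is therefore conceivable that one could minimize the residual sum of squares over all depths at once, with no penalty and no upper bound on $p$.

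We determine exactly which restrictions on the frequencies make this possible. Suppose that the fitted coefficients are only required to be of the form $\rho e^{\pm i\theta}$, with $0\leq\rho\leq1$ and $\theta$ in a given set $\Theta\subset[0,\pi]$. For an integer $m\geq1$, consider the condition
\begin{equation*}
\Hm\qquad \cos(m\theta)\geq0 \text{ for all } \theta\in\Theta, \quad\text{or}\quad \cos(m\theta)\leq0 \text{ for all } \theta\in\Theta.
\end{equation*}
It holds for real coefficients with $m=2$, and for $\Theta=[0,\pi/2]$ with $m=1$. It holds with $m=s$ for the frequencies within $\pi/(2s)$ of the multiples of $2\pi/s$, and with some $m$ for every finite set, by Dirichlet's approximation theorem. It fails for all $m$ when $\Theta=[0,\alpha]$ with $\alpha>\pi/2$.

Assume \Hm, sub-Gaussian noise and a small ball condition on the first observation. If $n$ observations come from a cascade of this class, of depth $p$ and started from rest, we prove that their total prediction error is at most $C(p+x)$ with probability at least $1-e^{-x}$, for $x\geq1$. The constant does not depend on $n$, on $p$ or on the coefficients, although the fitted order may exceed $n$. This is a particular case of an oracle inequality for causal linear processes. If no condition \Hm\ holds, least squares interpolates the data.

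We are not aware of an earlier result of this kind for autoregressions. The closest ideas are those of McDonald, Shalizi and Schervish \cite{MSS}, who use stationarity to control the complexity of a model of fixed order, and of Sancetta \cite{Sancetta}, who confines the coefficients to an ellipsoid. For Gaussian mixtures, Polyanskiy and Wu \cite{PW} show that the unpenalized likelihood selects $O(\log n)$ components. Conditions such as \Hm\ come from the theory of limits of polynomials with restricted zeros, due to Lindwart and P\'olya \cite{LP} and Korevaar \cite{Korevaar}. The first part of Lemma \ref{L-CONE} and the proof of Theorem \ref{T-INTERP} adapt classical arguments of that theory. The passage from local entropy to risk bounds is also classical \cite{Birge}, \cite{vdG}. Our main new tools are a local entropy bound for non-explosive polynomials which needs no stability margin, and a reduction of unbounded degrees to degrees which do not depend on $n$.

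Section \ref{SC-LS} defines the model and the estimator. Our main theorems are stated and proved in Section \ref{SC-MR}, with the help of tools gathered in Section \ref{SC-TOOLS}. In Section \ref{SC-TEST}, we deduce a test for additional layers whose level is controlled for every sample size.

\section{LEAST SQUARES ESTIMATION}
\label{SC-LS}

We observe $X=(X_1,\ldots,X_n)'$, where
\begin{equation}
\label{MOD}
X_t=\eps_t+\sum_{s<t}c_{t,s}\,\eps_s, \qquad \sum_{s<t}c_{t,s}^2<\infty.
\end{equation}
The real numbers $c_{t,s}$ are arbitrary and $s$ runs over the integers. Throughout the paper, the $\eps_s$ are independent and centered with variance one, and for some constant $\kappa$,
\begin{equation}
\label{NOISE}
\sup_s\dE\bigl[\exp(\eps_s^2/\kappa^2)\bigr]\leq2, \qquad \dP(|X_1|\leq u)\leq\kappa u \quad\text{for all } u>0.
\end{equation}
The second condition is satisfied if $\eps_1$ has a density bounded by $\kappa/2$. The letters $c,C$ denote positive constants which depend only on $\kappa$ and, when \Hm\ is assumed, on $m$. Numbered constants keep their value within a proof.

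Let $\cP$ be the set of real polynomials
\begin{equation*}
b(z)=\prod_j(1-\mu_jz), \qquad |\mu_j|\leq1,
\end{equation*}
of any degree, including the constant $1$. Given a nonempty set $\Theta\subset[0,\pi]$, let $\cA$ be the subset of $\cP$ for which every $\mu_j$ equals $\rho e^{\pm i\theta}$ for some $\rho\in[0,1]$ and $\theta\in\Theta$. We write $\cP_p$ and $\cA_p$ for the elements of degree at most $p$. Let $L$ be the $n\times n$ shift matrix, so that $LX=(0,X_1,\ldots,X_{n-1})'$, and let $\xi=(\eps_1,\ldots,\eps_n)'$. We say that $X$ is the autoregression with polynomial $a$ started from rest if $a(L)X=\xi$.

The residual sum of squares and its infimum over all orders are
\begin{equation*}
S_n(b)=\|b(L)X\|^2, \qquad S_n^*=\inf_{b\in\cA}S_n(b)\geq X_1^2.
\end{equation*}
The infimum need not be attained. We call least squares estimator any measurable $\wh b_n\in\cA$ such that
\begin{equation}
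\label{LSE}
S_n(\wh b_n)\leq\Bigl(1+\frac1n\Bigr)S_n^*.
\end{equation}
This definition is invariant under a change of scale, so it does not require the variance of the noise. The vector $b(L)X-\xi$ is the difference between the optimal one-step predictions $X_t-\eps_t$ and those made with $b$. Setting
\begin{equation*}
Q_n(b)=\|b(L)X-\xi\|^2, \qquad M_n(b)=\langle b(L)X-\xi,\xi\rangle,
\end{equation*}
we have
\begin{equation}
\label{DECO}
S_n(b)=\|\xi\|^2+2M_n(b)+Q_n(b).
\end{equation}
Our loss is the total in-sample prediction error $Q_n$. We compare it with the best trade-off between bias and order among all non-explosive autoregressions,
\begin{equation*}
\cR_n=\inf_{a\in\cP}\bigl\{\dE[Q_n(a)]+\deg a\bigr\}.
\end{equation*}

Some matrix notation will be useful. Let $\eps=(\eps_s)_{s\leq n}$. We can write $\xi=J\eps$ and $b(L)X-\xi=K_b\,\eps$, where $J$ and $K_b$ have $n$ square summable rows. For $a,b\in\cP$,
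\begin{equation}
\label{GROUP}
K_b=K_a+H(J+K_a) \qquad\text{with}\qquad H=(b/a-1)(L).
\end{equation}
Denote by $\|K\|$ and $\|K\|_F$ the operator and Frobenius norms, and by $s_j(K)$ the singular values. We put
\begin{equation*}
\Delta(K)=\sum_j\min\bigl(1,s_j(K)^2\bigr)=\min_{B}\bigl\{\rank B+\|K-B\|_F^2\bigr\}.
\end{equation*}
In particular, $\Delta(K_b)\leq\|K_b\|_F^2=\dE[Q_n(b)]$. Finally, $[b]_R$ stands for the maximum of $|b|$ on the circle $|z|=R$, and $\pi_k(b)=\sum_j\mu_j^k$, so that $\log b(z)=-\sum_{k\geq1}\pi_k(b)z^k/k$ near the origin.

\section{MAIN RESULTS}
\label{SC-MR}

We begin with the case where the order does not have to be selected.

\begin{thm}
\label{T-MAIN}
Assume \eqref{MOD}, \eqref{NOISE} and \Hm. For all $n\geq1$ and $x\geq1$, with probability at least $1-e^{-x}$,
\begin{equation}
\label{BASIC}
|M_n(b)|\leq\frac14Q_n(b)+C(\cR_n+x) \qquad\text{for all } b\in\cA,
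\end{equation}
and
\begin{equation}
\label{ORACLE}
Q_n(\wh b_n)\leq7\inf_{b\in\cA}Q_n(b)+C(\cR_n+x).
\end{equation}
Consequently,
\begin{equation}
\label{ORACLEE}
\dE\bigl[Q_n(\wh b_n)\bigr]\leq C\inf_{a\in\cA}\bigl\{\dE[Q_n(a)]+\deg a+1\bigr\}.
\end{equation}
If $X$ is the autoregression with polynomial $a\in\cA_p$ started from rest, then with probability at least $1-e^{-x}$,
\begin{equation}
\label{WILKS}
Q_n(\wh b_n)\leq C(p+x) \qquad\text{and}\qquad S_n(a)-S_n^*\leq C(p+x).
\end{equation}
\end{thm}

\begin{proof}
Let $q=\cR_n+1+x$ and choose $a\in\cP$ such that $\dE[Q_n(a)]+\deg a+1\leq q$. By \eqref{NOISE} and Markov's inequality, the event
\begin{equation}
\label{EVENT}
\|\xi\|^2\leq C(n+x), \qquad Q_n(a)\leq6qe^x, \qquad |X_1|\geq\frac{e^{-x}}{6\kappa}
\end{equation}
has probability at least $1-e^{-x}/2$. We work on this event. The Cauchy-Schwarz inequality gives
\begin{equation}
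\label{CS}
|M_n(b)|\leq\|\xi\|\sqrt{Q_n(b)}\leq\frac14Q_n(b)+\|\xi\|^2.
\end{equation}
This proves \eqref{BASIC} when $n\leq C_1q$, for any fixed $C_1$. Suppose from now on that $n>C_1q$.

If $Q_n(b)\geq16\|\xi\|^2$, the first inequality in \eqref{CS} already yields $|M_n(b)|\leq Q_n(b)/4$. Otherwise $\|b(L)X\|\leq5\|\xi\|$, and \eqref{EVENT} implies that
\begin{equation*}
\max\bigl(\|a(L)X\|,\|b(L)X\|\bigr)\leq e^N|X_1| \qquad\text{with}\qquad N=C(q+\log n)\geq q.
\end{equation*}
The ratio $N/n$ is as small as we wish if $C_1$ is large. Lemma \ref{L-APRIORI} below then shows that $b$ belongs to the deterministic set
\begin{equation}
\label{DEFB}
\cB=\bigl\{b\in\cA:\ \log[b]_4\leq C_0(q+\log n)\bigr\},
\end{equation}
where $C_0$ depends only on $\kappa$ and $m$. By Corollary \ref{C-ALL}, applied with $d_0$ equal to a large multiple of $q$, all the elements of $\cB$ satisfy $|M_n(b)|\leq Q_n(b)/4+Cq$ with probability at least $1-e^{-x}/2$. This establishes \eqref{BASIC}.

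On the same event, \eqref{LSE}, \eqref{DECO} and \eqref{BASIC} give, for every $b\in\cA$,
\begin{equation*}
\frac12Q_n(\wh b_n)-Cq\leq S_n(\wh b_n)-\|\xi\|^2\leq\frac32Q_n(b)+Cq+\frac{S_n(b)}n.
\end{equation*}
Since $S_n(b)/n\leq2Q_n(b)+2\|\xi\|^2/n\leq2Q_n(b)+Cx$, we obtain \eqref{ORACLE}. Integration with respect to $x$ leads to \eqref{ORACLEE}. In the last case, $Q_n(a)=0$, $S_n(a)=\|\xi\|^2$ and $\cR_n\leq p$, so \eqref{WILKS} follows from \eqref{DECO}, \eqref{BASIC} and \eqref{ORACLE}.
\end{proof}

The next theorem shows that the condition on $\Theta$ cannot be weakened at all.

\begin{thm}
\label{T-INTERP}
Assume that \Hm\ fails for every $m\geq1$. Then $S_n^*=X_1^2$ for all $n\geq2$ and all $X\in\dR^n$ with $X_1\neq0$. In particular, for the white noise $X=\xi$, we have $\cR_n=0$ whereas every least squares estimator satisfies
\begin{equation*}
\dE\bigl[Q_n(\wh b_n)\bigr]\geq n-3.
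\end{equation*}
\end{thm}

\begin{proof}
Fix $0<\delta<1$ and consider the vectors $(2\re\mu^k)_{1\leq k<n}$, where $\mu=\rho e^{i\theta}$ with $0<\rho\leq\delta$ and $\theta\in\Theta$. Take a nonzero linear form on $\dR^{n-1}$ and let $\lambda_m$ be its first nonzero coefficient. Its value at such a vector is $2\lambda_m\rho^m\cos(m\theta)+O(\rho^{m+1})$, which takes both signs. The convex cone generated by these vectors is thus contained in no half-space, and it is equal to $\dR^{n-1}$.

By Carath\'eodory's theorem, any vector of $\dR^{n-1}$ is a combination, with nonnegative weights, of the vectors attached to some $\mu_1,\ldots,\mu_{n-1}$. If $N_j$ are the integer parts of the weights, the polynomial
\begin{equation*}
b(z)=\prod_j\bigl((1-\mu_jz)(1-\overline{\mu}_jz)\bigr)^{N_j}
\end{equation*}
lies in $\cA$, and $(\pi_k(b))_{1\leq k<n}$ is within $2n\delta$ of the given vector in each coordinate. As $\delta$ is arbitrary, $\cA$ is dense, modulo $z^n$, in the set of real power series with constant term one. Approximating the series $X_1/\sum_tX_tz^{t-1}$ gives $S_n^*=X_1^2$.

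The first residual is always $X_1$. Hence, by \eqref{LSE}, the squares of the other residuals of $\wh b_n$ add up to at most $X_1^2/n$. If $X=\xi$, the triangle inequality in $L^2$ yields $\dE[Q_n(\wh b_n)]\geq(\sqrt{n-1}-1/\sqrt n)^2\geq n-3$.
\end{proof}

With no restriction on the frequencies, the order must therefore be controlled. Our tools show that a linear penalty suffices, again without any stability margin.

\begin{thm}
\label{T-PEN}
Assume \eqref{MOD} and \eqref{NOISE}. There is $\gamma_0$, depending only on $\kappa$, such that for all $\gamma\geq\gamma_0$ and $n\geq1$, any measurable minimizer $\overline b_n$ of $S_n(b)+\gamma\deg b$ over $\cP$ satisfies
\begin{equation*}
\dE\bigl[Q_n(\overline b_n)\bigr]\leq C\gamma(\cR_n+1).
\end{equation*}
\end{thm}

\begin{proof}
Let $x\geq1$. We apply Corollary \ref{C-FIXED} to each $p\geq0$, with $d_0=C_1(p+x)$ and $C_1\geq1$ large. By a union bound, with probability at least $1-e^{-x}$, we have $|M_n(b)|\leq Q_n(b)/4+C_1(\deg b+x)$ for all $b\in\cP$. If $\gamma\geq2C_1$, it follows from \eqref{DECO} that $Q_n(\overline b_n)\leq3Q_n(a)+4\gamma(\deg a+x)$ for all $a\in\cP$. It remains to integrate with respect to $x$.
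\end{proof}

\begin{rem}
The order $p+x$ in the second bound of \eqref{WILKS} is optimal. Indeed, if $0\in\Theta$ and $a$ has $p$ distinct coefficients $\mu_j\in(0,1)$, then $\cA$ contains all the real polynomials of degree $p$ with constant term one which are close to $a$. For Gaussian noise, $S_n(a)-S_n^*$ is thus asymptotically at least a $\chi^2_p$ variable.
\end{rem}

\begin{rem}
For a stationary autoregression with polynomial $a\in\cA_p$, only the first $p$ rows of $K_a$ are nonzero, so the right-hand side of \eqref{ORACLEE} remains bounded as $n$ grows. Our results are statistical only: the set $\cA$ is not convex in general, and we do not provide an algorithm for \eqref{LSE}.
\end{rem}

\section{SOME TECHNICAL TOOLS}
\label{SC-TOOLS}

For $f$ analytic in the open unit disc, let $f^\circ(\omega)=f(e^{(i\omega-1)/n})$. This function has period $2\pi n$, and all integrals in $\omega$ are taken over one period unless otherwise stated. For $d\geq1$ and $a,b\in\cP$, define
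\begin{equation*}
\|f\|_{(d)}=\max\Bigl\{\sup_{\omega\in\dR}|f^\circ(\omega)|,\ \Bigl(\frac1d\int|f^\circ|^2\Bigr)^{1/2}\Bigr\}, \qquad \varrho_d(a,b)=\|\log(b/a)\|_{(d)},
\end{equation*}
where the logarithm vanishes at the origin, and
\begin{equation*}
D(b,a)=\int\min\bigl(1,|b^\circ/a^\circ-1|^2\bigr).
\end{equation*}
Multiplying $d$ by a constant changes $\varrho_d$ by a bounded factor. If $r=e^{-1/n}$, the matrices $f(L)$ and $f(rL)$ are conjugate by $\operatorname{diag}(r,\ldots,r^n)$, whose condition number is at most $e$. Hence
\begin{equation}
\label{NORMS}
\|f(L)\|\leq e\sup|f^\circ|, \qquad \|f(L)\|_F^2\leq e^2\int|f^\circ|^2.
\end{equation}
Everything rests on the following entropy bound, in which $C$ is an absolute constant.

\begin{lem}
\label{L-ENTROPY}
Let $k\geq1$, $d\geq1$, $0<u\leq1$ and $a\in\cP_k$. The set $\{b\in\cP_k: D(b,a)\leq d\}$ can be covered by at most
\begin{equation*}
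\exp\bigl(C\sqrt{kd}+Ck\log(2/u)\bigr)
\end{equation*}
sets of $\varrho_d$-diameter at most $u$.
\end{lem}

\begin{proof}
\emph{Step 1: a local scale.} For $b\in\cP_k$, the zeros $w$ of the entire function $b^\circ$ form $\deg b$ classes modulo $2\pi n$, and they all satisfy $\im w\leq-1$. For real $\omega$, put
\begin{equation*}
\phi_b(\omega)=\frac{k-\deg b}{2n}+\sum_w\frac{|\im w|}{|\omega-w|^2}, \qquad \psi_b(\omega)=\sum_w\frac1{|\omega-w|^2}, \qquad \sigma_b=\sqrt{\phi_b^2+\psi_b}.
\end{equation*}
We have $\sigma_b>0$, $\int\phi_b=\pi k$ and $\int\psi_b\leq\pi k$. The partial fraction expansion of the cotangent gives
\begin{equation*}
\im(\log b^\circ)'=\frac k{2n}-\phi_b, \qquad (\log b^\circ)''=-\sum_w\frac1{(\omega-w)^2}.
\end{equation*}
Since $\re(\omega-w)^{-2}=|\omega-w|^{-2}-2|\im w|^2|\omega-w|^{-4}$, we deduce that
\begin{equation}
\label{SCALE}
\sigma_b^2\leq3\phi_b^2-\re(\log b^\circ)''\leq3\sigma_b^2.
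\end{equation}
Moreover, the periodic function $v=\log|b^\circ/a^\circ|$ satisfies
\begin{equation}
\label{BV}
\sup|v'|\leq\int|v''|\leq2\pi k.
\end{equation}

\emph{Step 2: closeness in measure implies uniform closeness.} Fix $b$ with $D(b,a)\leq d$. For a real $\omega$, let $\sigma=\max(\sigma_a(\omega),\sigma_b(\omega))$ and
\begin{equation*}
g(\zeta)=\log(b^\circ/a^\circ)(\omega+\zeta/\sigma).
\end{equation*}
The zeros of $a^\circ$ and $b^\circ$ are at distance at least $1/\sigma$ from $\omega$. Thus $g$ is analytic for $|\zeta|<1$, with $|g''|\leq8$ for $|\zeta|\leq1/2$ and $|\im g'(0)|\leq1$. We claim that there is an absolute constant $t\in(0,1/2)$ such that, if $|e^g-1|\leq t$ on at least half of $[-1/4,1/4]$, then
\begin{equation}
\label{GOOD}
|g'(0)|+|g''(0)|\leq\frac1{28} \qquad\text{and}\qquad \sup_{[-1/4,1/4]}|e^g-1|\leq\frac12.
\end{equation}
Indeed, $\re g$ is then bounded at two points of this interval which are at least $1/8$ apart. This bounds $\re g(0)$ and $\re g'(0)$. Modulo $2\pi i$, these functions $g$ therefore form a normal family on $|\zeta|<1/2$. Any limit as $t\to0$ satisfies $e^g=1$ on a set of positive measure, hence everywhere, which proves the claim.

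Call $\omega$ good if the hypothesis of the claim holds, and bad otherwise. The set where $|b^\circ/a^\circ-1|>t$ has measure at most $d/t^2$ in a period. By the Hardy-Littlewood maximal inequality, the bad points have measure at most $Cd$ in a period. At a good point, \eqref{GOOD} shows that the middle terms of \eqref{SCALE} for $a$ and $b$ differ by at most $\sigma^2/4$. Hence $\sigma_b^2\leq3\sigma_a^2+\sigma^2/4$, so that $\sigma\leq2\sigma_a(\omega)$. We conclude that, if $\omega$ is good,
\begin{equation}
\label{SPREAD}
|b^\circ/a^\circ-1|\leq\frac12 \quad\text{at all real points within } \frac1{8\sigma_a(\omega)} \text{ of } \omega.
\end{equation}

\emph{Step 3: locating the bad points.} Call cells the maximal dyadic subintervals $I$ of $[0,2\pi n)$ such that $|I|\sup_I\sigma_a\leq1/8$ or $|I|\leq d/k$. They form a finite partition which does not depend on $b$, and at most one of their lengths lies in $(0,d/k]$.

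There are at most $Ck$ cells of any given length $\ell<2\pi n$. To see this, note that at most $Ck$ of them lie within $4\ell$ of a zero of $a^\circ$. Let $I$ be any other one. Its parent contains a point $\omega$ with $\sigma_a(\omega)>1/(16\ell)$, and $|\omega-w|\geq|\omega'-w|/2$ for all $\omega'\in I$ and all zeros $w$. Therefore $\sigma_a\geq1/(64\ell)$ on $I$, whence $\int_I(\phi_a+\ell\psi_a)\geq c$. The sum of these integrals is at most
\begin{equation*}
\pi k+k\ell\int_{\dR}\min(\ell^{-2},y^{-2})\dd y=(\pi+4)k,
\end{equation*}
and the count follows.

Let $E$ be the union of the cells which have length at most $d/k$ or contain only bad points. By \eqref{SPREAD}, $|b^\circ/a^\circ-1|\leq1/2$ outside $E$. For a suitable $C_1$ and each $j\geq1$, there are at most $C_1k$ cells with length in $(2^{j-1}d/k,2^jd/k]$, and $E$ contains at most $C_1k2^{-j}$ of them. Thus $E$ is a union of at most $Ck$ cells and $|E|\leq Cd$. As $b$ varies, the number of possible sets $E$ is at most
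\begin{equation*}
\prod_{j\geq1}(e2^j)^{C_1k2^{-j}}\leq e^{Ck}.
\end{equation*}

\emph{Step 4: the covering.} We use the theorem of Birman and Solomjak \cite{BS} on the entropy of the unit ball of $W^{2,1}$ in the uniform norm. After rescaling, it says that the $C^2$ functions on an interval $I$ which vanish at both ends and satisfy $\int_I|v''|\leq V$ can be covered by $\exp(C\sqrt{|I|V})$ sets of uniform diameter at most one.

Fix $E$, viewed as a subset of $\dR/2\pi n\mathbb Z$, and suppose first that it is not the whole circle. Then $|v|\leq\log2$ outside $E$ and at the ends of each component $I$ of $E$. By \eqref{BV}, the integers $V_I=\lceil\int_I|v''|\rceil$ add up to at most $Ck$, so they can be chosen in at most $e^{Ck}$ ways. In addition, $\sum_I\sqrt{|I|V_I}\leq C\sqrt{kd}$. We apply the above theorem on each $I$ to $v$ minus its linear interpolation. If $E$ is the whole circle, then $n\leq Cd$ and, as $v$ has mean zero, \eqref{BV} gives $|v(0)|\leq Ckd$. We then fix the integer part of $v(0)$ and apply the theorem on $[0,2\pi n]$. Altogether, our set is split into at most $\exp(Ck+C\sqrt{kd})$ classes, in each of which $E$ is fixed and $v$ is determined up to a uniformly bounded error.

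Take an element $b_0$ of a class. Any $b$ in this class satisfies $1/C\leq|b^\circ/b_0^\circ|\leq C$ and
\begin{equation*}
\int|b^\circ/b_0^\circ-1|^2\leq C|E|+CD(b,a)+CD(b_0,a)\leq Cd.
\end{equation*}
The functions $(b-b_0)/b_0$ thus lie in a ball of radius $C$, for the norm $\|\cdot\|_{(d)}$, of a real vector space of dimension $k$. This ball can be covered by $(C/u)^k$ sets of diameter $cu$. If $b$ and $b_1$ correspond to the same set and $c$ is small, then $\|b_1/b-1\|_{(d)}\leq u/2$. By the maximum principle, $\log(b_1/b)$ is the principal logarithm for $|z|\leq r$, so $\varrho_d(b,b_1)\leq u$.
\end{proof}

The next lemma links the matrices $K_b$ to the frequency domain.

\begin{lem}
\label{L-RANK}
Let $a,b\in\cP_k$ and $H=(b/a-1)(L)$. Then
\begin{equation*}
\Delta(H)\leq24\bigl(\Delta(K_a)+\Delta(K_b)\bigr) \qquad\text{and}\qquad D(b,a)\leq C\bigl(\Delta(H)+k\bigr).
\end{equation*}
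\end{lem}

\begin{proof}
The variational formula for $\Delta$ shows that $\Delta(K+B)$ is bounded by $2\Delta(K)+2\Delta(B)$ and by $\Delta(K)+\rank B$. It also gives $\Delta(UKV)\leq\max(1,\|U\|\|V\|)^2\Delta(K)$. Write $K_a=B+E$ with $\|E\|\leq1/2$ and $\rank B\leq4\Delta(K_a)$. By \eqref{GROUP},
\begin{equation*}
H=(K_b-K_a-HB)J'(I_n+EJ')^{-1},
\end{equation*}
which implies the first inequality.

Let $U$ be the unitary matrix obtained from $L$ by putting $e^{i\omega}$ in the upper right corner. Its eigenvalues are $e^{i(\omega+2\pi j)/n}$, $0\leq j<n$. The matrices $a(rU)$ and $a(rL)$ differ only in their first $k$ rows, and the same is true for $b$. Hence $(b/a)(rU)-(b/a)(rL)$ has rank at most $2k$, and
\begin{equation*}
\sum_{j=0}^{n-1}\min\bigl(1,|(b^\circ/a^\circ)(\omega+2\pi j)-1|^2\bigr)=\Delta\bigl((b/a-1)(rU)\bigr)\leq e^2\Delta(H)+2k.
\end{equation*}
We obtain the second inequality by integrating over $0\leq\omega<2\pi$.
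\end{proof}

We now turn entropy bounds into probability bounds. We shall use the Hanson-Wright inequality \cite{RV}: for every real matrix $A$ and every $y>0$,
\begin{equation}
\label{HW}
\dP\bigl(|\eps'A\eps-\operatorname{tr}A|>y\bigr)\leq2\exp\Bigl(-c\min\Bigl(\frac{y^2}{\|A\|_F^2},\frac y{\|A\|}\Bigr)\Bigr).
\end{equation}
By truncation, it remains valid for operators of finite rank on $\ell^2$.

\begin{lem}
\label{L-CHAIN}
There is $\eta>0$, depending only on $\kappa$, with the following property. Let $\cB\subset\cP$ and $d_0\geq1$. Assume that, for all $d\geq d_0$ and $0<u\leq1$, the set $\{b\in\cB:\Delta(K_b)\leq d\}$ can be covered by at most $\exp(\eta d/\sqrt u)$ sets of $\varrho_d$-diameter at most $u$. Then, with probability at least $1-Ce^{-cd_0}$,
\begin{align}
|M_n(b)|&\leq Q_n(b)/4+d_0 &&\text{for all } b\in\cB, \label{CH1}\\
S_n(b)&\geq\|\xi\|^2+d_0/8 &&\text{for all } b\in\cB \text{ with } \Delta(K_b)>d_0. \label{CH2}
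\end{align}
\end{lem}

\begin{proof}
Split $\cB$ into the ball $\{\Delta(K_b)\leq d\}$ with $d=d_0$, and the shells $\{d/2<\Delta(K_b)\leq d\}$ with $d=2d_0,4d_0,\ldots$ Fix one of these pieces.

Consider first a single element $b_0$ of the piece. The coordinates of $K_{b_0}\eps$ are predictable, so $\dE[\exp(\lambda M_n(b_0)-C\lambda^2Q_n(b_0))]\leq1$ for all real $\lambda$. Taking $\lambda$ small, we find that, with probability at least $1-2e^{-cd}$,
\begin{equation}
\label{POINT1}
|M_n(b_0)|\leq\bigl(Q_n(b_0)+d\bigr)/100.
\end{equation}
Let $\wt K$ be obtained from $K_{b_0}$ by truncating its singular values at one. We have $Q_n(b_0)\geq\|\wt K\eps\|^2$. If the piece is a shell, \eqref{HW} applied to $\wt K'\wt K$ gives, with probability at least $1-2e^{-cd}$,
\begin{equation}
\label{POINT2}
Q_n(b_0)\geq d/4.
\end{equation}

Let $u_j=2^{-j}u_0$, where $u_0\leq1/2$ will be fixed below. For each $j\geq0$, choose a $u_j$-net of the piece, made of at most $\exp(\eta d/\sqrt{u_j})$ of its elements. Given $b$ in the piece, let $b_j$ be a point of the $j$th net within $u_j$ of $b$, and put $H_j=(b_j/b_0-1)(L)$. Then $H_0=0$ and $H_j$ converges to $H=(b/b_0-1)(L)$. Let $A(H)$ denote any of $H$, $H'H$ and $HH'$. By \eqref{NORMS}, the increment $A(H_{j+1})-A(H_j)$ has operator norm at most $Cu_j$ and Frobenius norm at most $Cu_j\sqrt d$.

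If $\eta\leq1$, there are at most $\exp(3d/\sqrt{u_{j+1}})$ triples $(b_0,b_j,b_{j+1})$. By \eqref{HW}, the centered quadratic form of an increment exceeds $Cd\sqrt{u_j}$ in absolute value with probability at most $2\exp(-4d/\sqrt{u_{j+1}})$. We sum over $j$ and note that $\operatorname{tr}H=0$ and $\|H\|_F^2\leq Cu_0^2d$. With probability at least $1-Ce^{-d}$, we obtain for all $b$ in the piece
\begin{equation*}
|\langle H\xi,\xi\rangle|+\|H\xi\|^2+\|H'\xi\|^2\leq Cd\sqrt{u_0}.
\end{equation*}
Write $y=K_{b_0}\eps$. According to \eqref{GROUP},
\begin{equation*}
K_b\eps=y+Hy+H\xi, \qquad M_n(b)=M_n(b_0)+\langle y,H'\xi\rangle+\langle H\xi,\xi\rangle.
\end{equation*}
Since $\|H\|\leq Cu_0$, we can fix $u_0$ so small that
\begin{equation*}
|Q_n(b)-Q_n(b_0)|+|M_n(b)-M_n(b_0)|\leq\bigl(Q_n(b_0)+d\bigr)/100.
\end{equation*}

We then fix $\eta$ so small that \eqref{POINT1} and, in a shell, \eqref{POINT2} hold on the whole of the first net with probability at least $1-Ce^{-cd}$. It follows that $|M_n(b)|\leq(Q_n(b)+d)/40$ throughout the piece. In a shell we also have $Q_n(b)\geq d/8$. Hence $|M_n(b)|\leq Q_n(b)/4$ and, by \eqref{DECO}, $S_n(b)-\|\xi\|^2\geq d/16\geq d_0/8$. A union bound over the pieces ends the proof.
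\end{proof}

\begin{cor}
\label{C-FIXED}
If $p\geq0$ and $d_0\geq C(p+1)$, then \eqref{CH1} and \eqref{CH2} hold for $\cB=\cP_p$ with probability at least $1-Ce^{-cd_0}$.
\end{cor}

\begin{proof}
Let $d\geq d_0$. By Lemma \ref{L-RANK}, any two elements $a,b$ of $\{b\in\cP_p:\Delta(K_b)\leq d\}$ satisfy $D(b,a)\leq Cd$. Lemma \ref{L-ENTROPY} with $k=p+1$ gives the hypothesis of Lemma \ref{L-CHAIN} as soon as $d_0/(p+1)$ is large enough.
\end{proof}

It remains to deal with unbounded degrees. We assume \Hm\ until the end of this section.

\begin{lem}
\label{L-CONE}
Let $b(z)=\prod_j(1-\mu_jz)$ be a real polynomial such that the numbers $\re\mu_j^m$ are all nonnegative or all nonpositive. If $|\mu_j|\leq2$ for all $j$, then
\begin{equation}
\label{LP}
\sum_j|\mu_j|^{2m}\leq2^{m+1}|\pi_m(b)|+|\pi_{2m}(b)| \quad\text{and}\quad \log[b]_4\leq C\max_{k\leq2m}|\pi_k(b)|.
\end{equation}
With no condition on the moduli, for all $R>0$ and $N\geq0$,
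\begin{equation}
\label{DOUBLING}
[b]_R\leq e^N[b]_{R/2} \quad\Longrightarrow\quad [b]_{2R}\leq e^{CN}[b]_R.
\end{equation}
\end{lem}

\begin{proof}
The first bound in \eqref{LP} comes from the identity $|\mu|^{2m}=2(\re\mu^m)^2-\re\mu^{2m}$. The second one follows from the first and from the estimate of Weierstrass factors
\begin{equation*}
\log|1-w|\leq-\re\sum_{k=1}^{2m-1}\frac{w^k}k+C|w|^{2m} \qquad (w\in\mathbb C).
\end{equation*}

To prove \eqref{DOUBLING}, we rescale so that $R=1$ and choose $z_0$ with $|z_0|=1/2$ and $|b(z_0)|=[b]_{1/2}$. Let $\nu$ be the number of zeros of $b$ in $|z|\leq3/4$. Their Blaschke factors have modulus at most $10/11$ at $z_0$, so $\nu\leq CN$. Write $b=Pg$, where $P$ is the monic real polynomial with these zeros. Then $[g]_1\leq4^\nu[b]_1$ and $|g(z_0)|\geq2^{-\nu}[b]_{1/2}$.

The function $\log([g]_1/|g|)$ is thus nonnegative and harmonic in $|z|<3/4$, and at most $CN$ at $z_0$. By Harnack's inequality, it is at most $CN$ at the origin. Its Fourier coefficients on $|z|=1/2$ are then bounded by $CN$, so the first $2m$ power sums of $g/g(0)$ are bounded by $CN$ as well. Applying \eqref{LP} to $g/g(0)$, we get $[b]_2\leq3^\nu[g]_2\leq e^{CN}|g(0)|\leq e^{CN}[b]_1$.
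\end{proof}

The following deterministic lemma says that a polynomial of $\cA$ with moderate residuals has moderate growth, whatever its degree.

\begin{lem}
\label{L-APRIORI}
Let $a\in\cP_p$, $b\in\cA$ and $X\in\dR^n$ with $X_1\neq0$. Assume that $\|a(L)X\|$ and $\|b(L)X\|$ are at most $e^N|X_1|$, where $p+1\leq N\leq cn$. Then $\log[b]_4\leq CN$.
\end{lem}

\begin{proof}
Let $f$ and $g$ be the polynomials of degree less than $n$ whose coefficient vectors are $a(L)X/X_1$ and $b(L)X/X_1$. We have $f(0)=1$, and $|f|,|g|\leq2e^N$ for $|z|\leq1/2$. Write $G=b/a=\exp(\sum_{k\geq1}h_kz^k)$, so that $Gf-g$ vanishes to order at least $n$ at the origin. For $0\leq\rho\leq1/4$, put
\begin{equation*}
W(\rho)=N+\sum_{k=1}^{2m}|h_k|\rho^k.
\end{equation*}
We have $kh_k=\pi_k(a)-\pi_k(b)$ and $|\pi_k(a)|\leq p$. Hence \eqref{LP} gives $|h_k|\leq C(N+|h_m|+|h_{2m}|)$ for all $k>2m$. It follows that $|\log G|\leq C_1W(\rho)$ for $|z|\leq2\rho$.

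Suppose that $\rho>0$ and $C_1W(\rho)\leq n\log2$. By the Schwarz lemma, on the circle $|z|=\rho$,
\begin{equation*}
|Gf|\leq|g|+2^{-n}\,4e^{N+C_1W(\rho)}\leq6e^N.
\end{equation*}
Therefore $\log^+|G|\leq\log(6e^N/|f|)$ on this circle, and by Jensen's formula the mean of $\log^+|G|$ is at most $N+\log6$. As $\log|G|$ has mean zero, its Fourier coefficients give $|h_k|\rho^k\leq4(N+\log6)$. We have shown that
\begin{equation*}
C_1W(\rho)\leq n\log2 \quad\Longrightarrow\quad W(\rho)\leq C_2N
\end{equation*}
for some $C_2\geq1$. Choose $c$ such that $cC_1C_2<\log2$. Since $W$ is continuous and $W(0)=N$, we obtain $W(1/4)\leq C_2N$. Thus $|\pi_k(b)|\leq CN$ for $k\leq2m$, and we conclude with \eqref{LP}.
\end{proof}

In our application, $N$ contains a term $\log n$. The last lemma removes it. Its constants may depend on $C_0$.

\begin{lem}
\label{L-REDUCTION}
Let $a\in\cP_p$, $p+1\leq q\leq d$, and let $b\in\cA$ satisfy
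\begin{equation*}
\log[b]_4\leq C_0(q+\log n), \qquad \Delta\bigl((b/a-1)(L)\bigr)\leq d.
\end{equation*}
For every $0<u\leq1$, there is $\wt b\in\cP$ such that
\begin{equation}
\label{APPROX}
|\wt b/b-1|\leq\frac u{20n} \quad\text{in the open unit disc},
\end{equation}
with $\deg\wt b\leq C(q+\log(d/u))$ and $D(\wt b,a)\leq Cd$.
\end{lem}

\begin{proof}
\emph{Step 1: truncation.} Suppose that $[b]_R\leq R^N$ for some $R\geq4$ and $N\geq1$. Write $b=b_1g$, where $b_1$ collects the factors with $|\mu_j|>1/2$. Jensen's formula gives $\deg b_1\leq2N$. As $|b_1|\geq1$ on $|z|=R$, we have $[g]_R\leq R^N$. Since $g(0)=1$ and $g$ has no zero in $|z|<2$, Harnack's inequality gives $|g|\geq R^{-2N}$ in the unit disc. There, the Taylor polynomial $g_l$ of degree $l$ satisfies $|g_l-g|\leq R^{N-l}$. For a suitable $l$, the polynomial $\wt b=b_1g_l$ therefore satisfies \eqref{APPROX}, lies in $\cP$, and has
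\begin{equation}
\label{DEGREE}
\deg\wt b\leq5N+1+\frac{\log(20n/u)}{\log R}.
\end{equation}
Furthermore, if $h=\wt b/b-1$, then $\wt b/a-1=(1+h)(b/a-1)+h$ and $\|h(L)\|\leq1/n$. Hence $\Delta((\wt b/a-1)(L))\leq Cd$, and Lemma \ref{L-RANK} yields
\begin{equation}
\label{DTILDE}
D(\wt b,a)\leq C(d+\deg\wt b).
\end{equation}
With $R=4$, we obtain $\deg\wt b\leq C(q+\log(n/u))$. This is the required degree bound if $\log n\leq C_1q$ or $n\leq d^2$. In Steps 2 and 3 we assume that $\log n>C_1q$ and $d<\sqrt n$. The constant $C_1$ will be large, and so will $n$.

\emph{Step 2: $b$ is very close to $a$ near the origin.} Take $\wt b$ as above with $R=4$ and $u=1$, and let $F=\wt b/a-1$. Then $\deg\wt b\leq C\log n$ and, by \eqref{DTILDE}, $D(\wt b,a)\leq C\sqrt n$. On the circle $|z|=e^{-1/n}$, equipped with its uniform probability measure, we thus have $|F|\leq n^{-1/8}$ outside a set of measure $Cn^{-1/4}$. Each function $\log|1-\mu z|$ with $|\mu|\leq1$ has a bounded $L^2$ norm on this circle, so the norm of $\log^+|F|$ is at most $C\log n$. The Poisson kernel of this circle is bounded by $5$ for $|z|\leq1/2$. By subharmonicity and the Cauchy-Schwarz inequality,
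\begin{equation*}
\log|F(z)|\leq-\frac18\bigl(1-Cn^{-1/4}\bigr)\log n+Cn^{-1/8}\log n\leq-\frac19\log n \qquad (|z|\leq1/2).
\end{equation*}
Since $[a]_{1/2}\leq e^q\leq n^{1/C_1}$, we deduce that $[b-a]_{1/2}\leq n^{-1/10}$.

\emph{Step 3: propagation to a large circle.} Let $R_*$ be the smallest radius at which $[b-a]_R=[a]_R/2$, with $R_*=\infty$ if there is none. We have $R_*>1/2$, and $[a]_R/2\leq[b]_R\leq3[a]_R/2$ for $R\leq R_*$. Suppose that $R_*$ is finite. As $[a]_{2R}\leq2^p[a]_R$ for all $R$, we get $[b]_{R_*}\leq3\cdot2^p[b]_{R_*/2}$. Then \eqref{DOUBLING} gives
\begin{equation*}
[b-a]_{2R_*}\leq[b]_{2R_*}+[a]_{2R_*}\leq e^{Cq}[b-a]_{R_*}.
\end{equation*}
By Hadamard's three circles theorem, $\log[b-a]_R$ is a convex function of $\log R$. Its slope is thus at most $Cq$ up to $R_*$, and
\begin{equation*}
\frac1{10}\log n-\log2\leq\log\frac{[b-a]_{R_*}}{[b-a]_{1/2}}\leq Cq\log(2R_*).
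\end{equation*}
In all cases, $R=n^{c/q}$ satisfies $4\leq R\leq R_*$ if $c$ is small and then $C_1$ is large. Moreover, $[b]_R\leq\frac32(1+R)^p\leq R^{2q}$. For this value of $R$, \eqref{DEGREE} gives $\deg\wt b\leq C(q+\log(1/u))$.

The degree bound is now proved in all cases. For $u=1$, it implies $D(\wt b,a)\leq Cd$ through \eqref{DTILDE}. The same bound holds for every $u$, because the ratio of two polynomials satisfying \eqref{APPROX} is within $1/n$ of one.
\end{proof}

\begin{cor}
\label{C-ALL}
Let $a\in\cP$ and $q\geq\Delta(K_a)+\deg a+1$. If $d_0\geq Cq$, then \eqref{CH1} holds for the set $\cB$ given by \eqref{DEFB} with probability at least $1-Ce^{-cd_0}$.
\end{cor}

\begin{proof}
Let $d\geq d_0\geq q$ and $0<u\leq1$. If $b\in\cB$ and $\Delta(K_b)\leq d$, Lemma \ref{L-RANK} allows us to apply Lemma \ref{L-REDUCTION} with $48d$ in place of $d$. Hence $b$ is within $\varrho_d$-distance $u/3$ of the set $\{\wt b\in\cP_k:D(\wt b,a)\leq Cd\}$, for an integer $k$ with $q\leq k\leq C(q+\log(d/u))$. By Lemma \ref{L-ENTROPY}, these polynomials $b$ can be covered by
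\begin{equation*}
\exp\Bigl(C\sqrt{d(q+\log d)}\,\log^2(e/u)\Bigr)
\end{equation*}
sets of diameter at most $u$. This number is at most $\exp(\eta d/\sqrt u)$ when $d_0/q$ is large enough, and Lemma \ref{L-CHAIN} applies.
\end{proof}

\section{A STATISTICAL TESTING PROCEDURE}
\label{SC-TEST}

Suppose that $X$ is the autoregression started from rest with a polynomial $a_n\in\cA$, which may depend on $n$ and have any degree. For a fixed $p\geq0$, we wish to decide between
\begin{equation*}
\cH_0:\ \deg a_n\leq p \qquad\text{and}\qquad \cH_1:\ \deg a_n>p.
\end{equation*}
When $p=1$ and $\Theta=\{0,\pi\}$, this is the serial correlation problem of \cite{BP}, except that the noise may now contain any number of layers and the coefficients may reach $\pm1$. We use the scale invariant statistic
\begin{equation*}
Z_n=n\Bigl(1-\frac{S_n^*}{S_n^{(p)}}\Bigr) \qquad\text{where}\qquad S_n^{(p)}=\inf_{b\in\cA_p}S_n(b).
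\end{equation*}
The distance from the null hypothesis is measured by $\delta_n=\inf_{b\in\cA_p}\dE[Q_n(b)]$.

\begin{thm}
\label{T-TEST}
In this setting, assume \eqref{NOISE} and \Hm. Under $\cH_0$, for all $n\geq1$ and $x\geq1$,
\begin{equation}
\label{LEVEL}
\dP\bigl(Z_n>C(p+x)\bigr)\leq2e^{-x}.
\end{equation}
If $\delta_n\to\infty$, then $Z_n\to\infty$ in probability. Conversely, if the noise is Gaussian and $\delta_n$ does not tend to infinity, no sequence of tests of $\cH_0$ with a fixed level $\alpha<1$ has power tending to one against $(a_n)$.
\end{thm}

\begin{proof}
Under $\cH_0$, we have $S_n^{(p)}\leq\|\xi\|^2$. By \eqref{WILKS}, $Z_n\leq Cn(p+x)/\|\xi\|^2$ with probability at least $1-e^{-x}$. If $n\geq Cx$, \eqref{HW} gives $\|\xi\|^2\geq n/2$ with probability at least $1-e^{-x}$. Otherwise $Z_n\leq n\leq Cx$. This proves \eqref{LEVEL}.

Suppose next that $\dP(Z_n\leq z)\geq\beta>0$ along a subsequence, for some $z>0$. We show that $\delta_n$ is bounded along it for large $n$. Choose $d_0>8(4z+1)$, with $d_0\geq p+1$, so large that the conclusion of Corollary \ref{C-FIXED} fails with probability at most $\beta/4$. For large $n$, there is an outcome for which this conclusion holds together with
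\begin{equation*}
Z_n\leq z, \qquad \|\xi\|^2\leq2n, \qquad |X_1|\geq\frac\beta{4\kappa}.
\end{equation*}
Since $S_n^*\leq\|\xi\|^2$, this outcome provides $a\in\cA_p$ such that $S_n(a)\leq\|\xi\|^2+4z+1$. We now regard $a$ as a fixed polynomial. By \eqref{CH2}, $\Delta(K_a)\leq d_0$. Lemma \ref{L-APRIORI}, applied to this outcome with $b=a_n$ and $N=\log n$, gives $\log[a_n]_4\leq C\log n$.

As $K_{a_n}=0$, Lemmas \ref{L-RANK} and \ref{L-REDUCTION} yield $\wt b\in\cP$ such that $|\wt b/a_n-1|\leq1/n$ in the unit disc, while $\deg\wt b$ and $D(\wt b,a)$ are bounded in $n$. The function $\log|\wt b^\circ/a^\circ|$ has a bounded derivative by \eqref{BV}. Its absolute value exceeds $\log2$ only on a set of bounded measure in each period. It is therefore uniformly bounded, and so is $\int|a^\circ/a_n^\circ-1|^2$. By \eqref{NORMS}, $\delta_n\leq\|(a/a_n-1)(L)\|_F^2$ is bounded, as claimed.

Finally, let the noise be Gaussian. Suppose that, along a subsequence, there are polynomials $a\in\cA_p$ for which $G=(a/a_n)(L)$ has $\|G-I_n\|_F$ bounded. Since $G$ is triangular with unit diagonal,
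\begin{equation*}
\sum_j\bigl(s_j(G)^2-1-\log s_j(G)^2\bigr)=\|G-I_n\|_F^2.
\end{equation*}
Hence $\|G^{-1}\|$ is bounded. The Kullback-Leibler divergence of the law of $X$ under $a$ with respect to its law under $a_n$ equals $\|G^{-1}-I_n\|_F^2/2$, so it is bounded too. An acceptance region of probability at least $1-\alpha$ under $a$ then has a probability bounded away from zero under $a_n$.
\end{proof}

For a level $0<\alpha<1$, we reject $\cH_0$ when $Z_n>z_\alpha$, where $z_\alpha$ is the supremum of the $(1-\alpha)$-quantiles of $Z_n$ under $\cH_0$. By \eqref{LEVEL},
\begin{equation*}
z_\alpha\leq C\bigl(p+\log(3/\alpha)\bigr)
\end{equation*}
for every $n$, although our proof does not supply a practical value of $C$. For Gaussian noise, this single procedure is consistent against every sequence of alternatives in $\cA$ against which some test of level $\alpha$ is consistent, even a test built with full knowledge of the additional layers.

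\end{document}
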